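# A Sharp Threshold at $\sqrt{n\kappa}$ Gradients for Stable Smooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradients an algorithm needs in order to be both statistically accurate and insensitive to any single sample, as output perturbation requires. For smooth $L$-Lipschitz $\mu$-strongly convex losses with condition number $\kappa$, Zhang, Thekumparampil, Oh and He obtain sensitivity $O(L/(\mu n))$ by solving the empirical problem with $\tilde O(n+\sqrt{n\kappa})$ gradients. We show that smoothness is of no help below this budget. Up to logarithmic factors, every randomized algorithm with near-optimal population risk and $n\le T\ll\min\{\sqrt{n\kappa},n^2\}$ exact gradients has sensitivity at least $L/(\mu\sqrt T)$, a rate that can be attained without smoothness. The best sensitivity therefore drops abruptly to $L/(\mu n)$ at $T\approx\sqrt{n\kappa}$. For near-linear budgets, the lower bound already holds in dimension $\tilde O(n)$. For minimax problems, we show that the corresponding budget $\tilde O(n+\sqrt n\kappa)$ can be reduced to $\tilde O(n+\kappa)$. In both settings, near-linear time is possible exactly when $\kappa=\tilde O(n)$.

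## 1 Introduction

Output perturbation is a simple way to train a model with differential privacy (DP) [11]. One runs a non-private algorithm and adds noise proportional to its *sensitivity*, the distance by which the output moves when one sample is replaced. In learning theory this quantity is called uniform argument stability, and it also controls generalization [7, 5].

For strongly convex losses, there are two standard routes to the optimal risk $O(L^2/(\mu n))$ with sensitivity $O(L/(\mu n))$. Stochastic gradient descent (SGD) takes linear time, but its stability analysis needs $\kappa=\tilde O(n)$ [15, 13]. Zhang et al. [25] remove this restriction by running an arbitrary solver until it is within $L/(\mu n)$ of the empirical solution, which is itself stable. With accelerated solvers, this costs $\tilde O(n+\sqrt{n\kappa})$ gradients for minimization and $\tilde O(n+\sqrt n\kappa)$ for minimax problems.

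The second route looks wasteful. It locates the empirical solution $\sqrt n$ times more precisely than the statistical error requires, and accuracy alone takes only $n$ gradients for every $\kappa$. One might hope that a better algorithm, or an algorithm-specific analysis, would give stability at a lower cost. Failing that, one might hope that sensitivity degrades gradually as the budget shrinks. For minimization we rule out both.

- We prove a lower bound on the sensitivity of all randomized first-order algorithms on smooth convex losses (Theorem 1). It is tight, up to logarithms, jointly in the sample size, the smoothness and the number of gradients. In particular, the cost of stability in [25] is optimal for all $\kappa\le n^3$.

- The trade-off has a sharp threshold (Corollary 2). For example, let $L=\mu=1$ and $\kappa=n^{1.2}$. Then $\tilde O(n^{1.1})$ gradients give sensitivity $O(n^{-1})$, while $n^{1.09}$ gradients force sensitivity $\tilde\Omega(n^{-0.545})$.

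- For minimax problems, a one-pass method needs only $\tilde O(n+\kappa)$ gradients (Theorem 3). This extends the near-linear range from $\kappa\lesssim\sqrt n$ to $\kappa\lesssim n$, and our lower bound shows that it extends no further.

**Table 1.** Gradients needed for near-optimal population accuracy together with the sensitivity of the empirical solution, up to logarithmic factors. For convex(-concave) losses on a domain of radius $D$, set $\kappa=\sqrt n\,\ell D/L$, where $\ell$ is the smoothness parameter.

| Setting | Lower bound (Thm. 1) | Zhang et al. [25] | Together with Thm. 3 |
|---|---|---|---|
| Minimization | $\min\{n+\sqrt{n\kappa},\,n^2\}$ | $n+\sqrt{n\kappa}$ | $\min\{n+\sqrt{n\kappa},\,n^2\}$ |
| Minimax | $\min\{n+\sqrt{n\kappa},\,n^2\}$ | $n+\sqrt n\,\kappa$ | $\min\{n+\kappa,\,n^2\}$ |

**Related Works:** The closest lower bounds concern particular methods or inexact oracles. Bassily et al. [5] determined the stability of gradient descent and SGD on nonsmooth losses. Attia and Koren showed that Nesterov's method is exponentially unstable [3], and stabilized smooth solvers by regularization [4]. Ahn et al. [1] proved deviation bounds of order $1/\sqrt T$ under inexact gradients or initialization, mostly for linear-span methods. Our losses are smooth, our oracle is exact, and the algorithm is arbitrary.

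The stability–accuracy trade-offs in [8, 6] are statistical, so they do not force a superlinear number of gradients. Finite-sum lower bounds [24] apply to solving the empirical problem accurately, which a stable algorithm is not required to do. Menart and Nikolov [21] prove lower bounds for optimizers whose oracle is itself private. Lei et al. [17] give stability upper bounds for SVRG and SAGA.

Our proof borrows hidden random directions and local smoothing from [22, 14, 24], and exponential clocks from [19, 18]. Forcing dependence by labeling a graph with a random function is an idea from proofs of work [10]. Theorem 3 combines standard tools: the recursion of [5], the stability of proximal steps [12], and weighted averaging [16].

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto the domain, and $[M]=\{1,\dots,M\}$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz, and $\kappa=\ell/\mu$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

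## 2 Preliminaries

### 2.1 Sensitivity of First-Order Algorithms

We consider $\min_{x\in\mathcal X}F(x)\triangleq\mathbb E_\xi[f(x;\xi)]$ on a closed convex set $\mathcal X\subset\mathbb R^d$, and we identify each sample with its loss.

**Assumption 1.** Each $f(\cdot;\xi)$ is $\ell$-smooth and $\mu$-strongly convex on $\mathbb R^d$, where $\mu\ge0$, and its gradient has norm at most $L$ on $\mathcal X$.

A *$T$-query algorithm* $\mathcal A$ knows $n,L,\ell,\mu,\mathcal X$ and has a random seed. It accesses $S=(\xi_1,\dots,\xi_n)$ through at most $T$ adaptive queries $(i,x)\in[n]\times\mathbb R^d$, each returning $f(x;\xi_i)$ and $\nabla f(x;\xi_i)$. It outputs a point of $\mathcal X$.

**Definition 1.** The *excess risk* of $\mathcal A$ is the supremum of $\mathbb E[F(\mathcal A(S))]-\min_{\mathcal X}F$ over distributions satisfying Assumption 1, with $S$ drawn i.i.d. Its *sensitivity* is
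$$\Delta_{\mathcal A}=\sup_{S\sim S'}\mathbb E\|\mathcal A(S)-\mathcal A(S')\|,$$
where $S\sim S'$ differ in one sample and the two runs share the seed.

This is the definition of [5]. If $\mathcal X$ has radius $D$, a bound $\Delta$ that holds with probability $1-\delta\ge1-1/n$, as in [25], implies $\Delta_{\mathcal A}\le\Delta+2D/n$. Our lower bound therefore covers that notion as well.

**Lemma 1** ([23, 2]; see [25, Section 3.1]). *Let $\mu>0$. The empirical minimizer has sensitivity at most $2L/(\mu n)$ and excess risk at most $2L^2/(\mu n)$. Katyusha gets within expected distance $L/(\mu n)$ of it using $O((n+\sqrt{n\kappa})\log n)$ queries. The resulting algorithm has sensitivity at most $4L/(\mu n)$ and excess risk at most $3L^2/(\mu n)$.*

### 2.2 Stochastic Minimax Optimization

The minimax problem is $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y)\triangleq\mathbb E_\xi[f(x,y;\xi)]$ on closed convex sets. We measure an output $(\bar x,\bar y)$ by the population weak duality gap $\max_y\mathbb E[F(\bar x,y)]-\min_x\mathbb E[F(x,\bar y)]$. Queries and sensitivity now refer to the pair $z=(x,y)$.

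**Assumption 2.** Each $f(\cdot,\cdot;\xi)$ is $\ell$-smooth, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, where $\mu>0$. Its gradient has norm at most $L$ on $\mathcal X\times\mathcal Y$.

## 3 Stable Stochastic Convex Optimization

### 3.1 Lower Bound for Smooth Convex and Strongly-Convex Functions

**Theorem 1.** *For every $c_0\ge0$ there is $C$ such that the following holds for all sufficiently large $n$. Let $\mathcal X\subset\mathbb R^d$ be the centered ball of radius $D$, let $0\le\mu\le L/(D\sqrt n)$, and suppose that*
$$n\le T\le\min\Big\{n^2,\ \frac{n^{3/4}\sqrt{\ell D/L}}{\log^Cn}\Big\},\qquad d\ge\frac{T^4}{n^3}\log^Cn .$$
*Then every $T$-query algorithm with excess risk at most $(\log n)^{c_0}LD/\sqrt n$ satisfies*
$$\Delta_{\mathcal A}\ \ge\ \frac{D}{\log^Cn}\sqrt{\frac nT}.$$

**Corollary 2.** *Let $\mu>0$, and consider algorithms with excess risk $\tilde O(L^2/(\mu n))$. In the worst case over dimensions and domains:*

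1. *For $n\le T\le\min\{n^2,\sqrt{n\kappa}/\log^Cn\}$, the smallest sensitivity attainable with $T$ queries is $\tilde\Theta(L/(\mu\sqrt T))$.*
2. *Sensitivity $\tilde O(L/(\mu n))$ takes $\tilde\Theta(\min\{n+\sqrt{n\kappa},n^2\})$ queries.*

*For convex losses on a ball of radius $D$, the same statements hold with $\mu$ replaced by $L/(D\sqrt n)$.*

*Proof.* The lower bounds are Theorem 1 with $D=L/(\mu\sqrt n)$, together with the classical fact that $\tilde\Omega(n)$ samples must be examined [22]. The upper bounds are Lemma 1 and Theorem 3(i) below. In the convex case, apply them after adding $\frac{L}{2D\sqrt n}\|x\|^2$ to every loss. ∎

**Remark 1.** Below the threshold, calibrating noise to the sensitivity gives $\tilde\Omega(n/\sqrt T)$ times more noise than in [25]. Theorem 1 concerns base algorithms whose accuracy does not degrade with the dimension, as is true of those in [25]. It is not a lower bound for all private algorithms. We have not optimized the logarithmic factors, which are large.

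### 3.2 The Hard Instance

Put $a=(\log n)^{c_0}$. The first group of parameters describes a network:
$$H=\lceil\log_2n\rceil+1,\quad\theta=\frac1{64H},\quad r=2^{19}H^2,\quad b=\theta r,\quad\rho=\frac{\theta}{2^{12}},\quad\Lambda=4rH^2,$$
$$M=2^{H^2},\quad W=\Big\lfloor\frac n{2^{20}a^2H^3r}\Big\rfloor,\quad N=HW,\quad R=2\sqrt{rN}.$$
The second group depends on the budget:
$$m=\Big\lceil\frac T{\rho W}\Big\rceil,\quad K=8\Lambda m,\quad\gamma=\frac\theta{2K},\quad\beta=\frac\gamma{8r\Lambda},\quad\zeta=\frac\beta{8m},\quad k=\frac{64}\zeta,\quad d_0=\Big\lceil\frac{144\Lambda}{\zeta^2}\Big\rceil .$$
Thus $W,N=\tilde\Theta(n)$, $\ m,K=\tilde\Theta(T/n)$, $\ k=\tilde\Theta(m^2)$ and $d_0=\tilde\Theta(m^4)$. We will use
$$b^2=128r,\qquad\zeta\le\beta\Lambda=\frac{\gamma}{8r}\le\frac\theta{16},\qquad16K\zeta\le\rho,\qquad R\le\frac{\sqrt n}{512aH}.\tag{1}$$

**The network.** There are $H$ layers of $W$ nodes. Consecutive layers are joined by the $r$-regular bipartite expander of Lemma A.2, directed upward. Nodes of the first layer are *sources*. Each node of the last layer has $r$ outgoing *top edges* with no second endpoint. Let $I(u)$ and $O(u)$ be the incoming and outgoing edges of node $u$.

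Each of the $rN$ edges owns a separate block of $d_0$ coordinates, and $x_e$ denotes the part of $x$ in block $e$. Any remaining coordinates are unused. In block $e$, draw $v_e,g_{e,1},\dots,g_{e,M}$ independently from $\mathcal N(0,\mathrm I/d_0)$, and set
$$w_{e,t}=v_e+g_{e,t}.$$
These are $M$ noisy versions of the signal $v_e$. We call the index $t$ a *label*.

**The losses.** An *entry* $\sigma$ of node $u$ assigns a label $\sigma_e$ to each outgoing edge, and either a label or a blank $\perp$ to each incoming edge. Unless $u$ is a source, at least $b$ incoming edges must receive labels. Let $\phi_e(t;x)=\langle w_{e,t},x\rangle$ and $\phi_e(\perp;x)=\theta$, and define
$$\Phi_{u,\sigma}(x)=\frac1r\sum_{e\in I(u)}\phi_e(\sigma_e;x)-\frac1r\sum_{e\in O(u)}\phi_e(\sigma_e;x)-12\theta .$$
For a source, the first term is replaced by $1$. Each entry has an independent *clock* $\tau_{u,\sigma}\sim\mathrm{Exp}(1)$. With $B_u(x)=\max_{e\in I(u)\cup O(u)}\|x_e\|$, let
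$$p_u(x)=\max\Big\{0,\ \ 8(B_u(x)-2),\ \ \max_{e\in O(u),\,t\in[M]}\big(-\langle w_{e,t},x\rangle-\theta\big),\ \ \max_\sigma\big(\Phi_{u,\sigma}(x)-\beta\log\tau_{u,\sigma}\big)\Big\}.$$
We call the second function the *norm piece*, and those in the third and fourth groups *sign pieces* and *entry pieces*. Finally, let
$$h_u(x)=\min_{x'}\Big\{p_u(x')+\frac k2\|x-x'\|^2\Big\},\qquad f(x;u)=\frac{LD}{16R}\,h_u\Big(\frac{Rx}D\Big)+\frac\mu2\|x\|^2 .\tag{2}$$
The population is uniform over the $N$ losses $f(\cdot;u)$.

*Proof Sketch of Theorem 1.* An accurate output must correlate with $v_e$ on many top edges. A typical node is queried at most $m$ times, and the clocks ensure that each query reveals only $\tilde O(1)$ labels. The algorithm then knows $\tilde O(m)$ versions of $v_e$, so its output contains their noise with norm $\tilde\Omega(1/\sqrt m)$.

The same noise gives known labels an advantage of about $1/m$ over unknown ones on incoming edges. A node thus acts as a random function from at least $b$ known incoming labels to new outgoing labels. By expansion, a typical top label depends on $\tilde\Omega(n)$ sources. Redrawing the clocks of one source therefore replaces a $\tilde\Omega(1)$ fraction of the noise on the top edges.

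About $m$ entries must be told apart within the advantage $1/m$. This needs resolution $1/m^2$, hence $k=\tilde\Theta(m^2)$, which is the relation $T\approx\sqrt{n\kappa}$. The full proof is in Appendix A. ∎

## 4 Stable Stochastic Minimax Optimization

Theorem 1 also applies to minimax problems. Take $\mathcal Y=\{0\}$ and the losses $f(x;u)-\mu y^2/2$, for which the duality gap equals the excess risk. For the upper bound, we can avoid solving the empirical problem. Let $G_i(z)=(\nabla_xf(z;\xi_i),-\nabla_yf(z;\xi_i))$.

> **Algorithm 1: One Pass with Repeated Steps**
>
> **Input:** dataset $S$, a fixed feasible point $z_1$, positive integers $m_1,\dots,m_n$.
>
> For $i=1,\dots,n$, set $\eta_i=2/(\mu(i+1))$ and $\alpha_i=\eta_i/m_i$. Obtain $z_{i+1}$ from $z_i$ by $m_i$ steps $z\mapsto z^+$ of one of two kinds:
> - explicit: $z^+=\Pi(z-\alpha_iG_i(z))$;
> - implicit: $z^+=\Pi(z-\alpha_iG_i(z^+))$.
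>
> **Output:** $\bar z=\frac2{n(n+1)}\sum_{i=1}^n i\,z_i$.

**Theorem 3.** *Let Assumption 2 hold.*

*(i) With explicit steps and $m_i=T/n\in\mathbb N$, Algorithm 1 makes $T$ queries. Its weak duality gap is at most $18L^2/(\mu n)$, and its sensitivity is at most $\frac{8L}\mu\big(\frac1n+\frac1{\sqrt T}\big)$.*

*(ii) With implicit steps and $m_i=\lceil2\ell\eta_i\rceil$, it can be approximated using $\tilde O(n+\kappa)$ queries. The result has weak duality gap at most $20L^2/(\mu n)$ and sensitivity at most $10L/(\mu n)$.*

The proof is in Appendix B. Part (i) does not use smoothness. The algorithm is deterministic, so the Gaussian mechanism can be calibrated directly to these bounds.

**Remark 2.** By Theorems 1 and 3, near-optimal accuracy and sensitivity $\tilde O(L/(\mu n))$ are attainable in near-linear time in every dimension if and only if $\kappa=\tilde O(n)$. For convex-concave losses, regularization turns this condition into $\ell=\tilde O(\sqrt nL/D)$.

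## 5 Conclusion

We determined the trade-off between gradients and sensitivity for smooth convex learning at near-optimal risk. At every budget, one of two methods is optimal up to logarithms: ignoring smoothness altogether, or solving the empirical problem as in [25]. For minimax problems we determined the range of near-linear time. The gap between $\sqrt{n\kappa}$ and $\min\{\kappa,n^2\}$ remains open for $n\ll\kappa\ll n^3$. It is also open whether the threshold persists in dimension $d\ll n$.

## A Stable Stochastic Convex Optimization

Throughout, $n$ is sufficiently large. We work in the rescaled variable of (2), so the domain has radius $R$ and each query is a query to some $h_u$.

### A.1 Supporting Lemmas

**Lemma A.1** (Local smoothing). *Let $p$ be a finite maximum of convex $8$-Lipschitz pieces, and let $h$ be its envelope as in (2). Then $h$ is convex, $8$-Lipschitz and $k$-smooth, and $p-\zeta\le h\le p$. Deleting pieces whose value at $x$ is at most $p(x)-2\zeta$ changes neither $h(x)$ nor $\nabla h(x)$.*

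*Proof.* The first claims are standard properties of the Moreau envelope. The minimizer $x'$ in (2) lies within $8/k=\zeta/8$ of $x$, and $\nabla h(x)=k(x-x')$. This holds both before and after the deletion. On that ball each piece differs from its value at $x$ by at most $\zeta$, so the deletion does not change the maximum there. The two minimizers therefore coincide. ∎

**Lemma A.2** (Expansion). *There is an $r$-regular bipartite multigraph with $W$ nodes on each side with the following property. If $U$ and $V$ lie on opposite sides, $|V|\le\theta W/4$, and each node of $U$ has at least $b/2$ edges to $V$, then $|V|\ge2|U|$.*

*Proof.* By [20], there is an $r$-regular bipartite multigraph of this size whose biadjacency matrix has second singular value at most $2\sqrt{r-1}$. The expander mixing lemma [9] gives
$$\frac b2|U|\le\frac{r|U||V|}W+2\sqrt{r|U||V|}\le\frac b4|U|+2\sqrt{r|U||V|}.$$
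Hence $|V|\ge b^2|U|/(64r)=2|U|$. ∎

Call the instance *regular* if two conditions hold:

- every clock satisfies $|\log\tau_{u,\sigma}|\le\Lambda$;
- for every $e$, the Gram matrix of $v_e,g_{e,1},\dots,g_{e,M}$ is entrywise within $\zeta$ of the identity.

On a regular instance, $\|w_{e,t}\|\le2$ and all pieces are $8$-Lipschitz. Gershgorin's theorem and Cauchy–Schwarz also give
$$\sum_{t\in A}|\langle g_{e,t},x\rangle|\le\sqrt{2K}\,\|x_e\|\qquad\text{whenever }|A|\le K.\tag{3}$$

**Lemma A.3** (Accuracy forces correlation). *On a regular instance, all $h_u$ are nonnegative and have a common zero of norm at most $R$. If $\sum_uh_u(x)\le W/4$, then at least $rW/80$ top edges satisfy $\|x_e\|\le5$ and $\min_t\langle w_{e,t},x\rangle\ge1/4$.*

*Proof.* Nonnegativity follows from $p_u\ge0$. The point $x^\circ=\sum_ev_e$ satisfies $\|x^\circ\|\le R$, $B_u(x^\circ)\le2$ and $|\langle w_{e,t},x^\circ\rangle-1|\le2\zeta$. Each entry piece there is at most $4\zeta-12\theta+\beta\Lambda<0$. So $p_u(x^\circ)=h_u(x^\circ)=0$.

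Let $\psi_e=\min_t\langle w_{e,t},x\rangle$. At each node, lower bound $h_u(x)$ using the entry that assigns a minimizing label to every edge. The constant terms lose at most $12\theta+\beta\Lambda+\zeta\le16\theta$ per node. In the sum over nodes, all edges except the top edges cancel, so
$$\sum_uh_u(x)\ge W-\frac1r\sum_{e\text{ top}}\psi_e-16\theta HW .$$
Since $16\theta H=1/4$, we get $\sum_{e\text{ top}}\psi_e\ge rW/2$.

A last-layer node with $B_u(x)>5$ has $h_u(x)\ge4B_u(x)$, so its top edges contribute at most $2rB_u(x)\le rh_u(x)/2$. Together, such nodes contribute at most $rW/8$. Edges with $\psi_e<1/4$ contribute at most $rW/4$. The remaining edges therefore contribute at least $rW/8$, and each contributes at most $10$. ∎

### A.2 Simulating the Oracle

We answer queries while reading only part of the instance. The simulator is given the seed and the $n$ sampled nodes. It maintains:

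- for each edge, a set $\mathcal K_e$ of *known* labels, whose vectors $w_{e,t}$ it has read;
- for each node, a set of *discovered* entries, whose clocks it has read;
- for each entry, a threshold $c_\sigma$, such that $\tau_{u,\sigma}>c_\sigma$ while $\sigma$ is undiscovered.

Initially all sets are empty and all thresholds are zero.

On its $(m+1)$-st query, a node becomes *exposed*. The simulator then reads all its clocks, makes all labels on its incident edges known, and answers its queries exactly from then on. At most $T/m\le\rho W$ nodes are ever exposed.

An edge is *closed* while none of its endpoints is exposed. For a closed edge, put
$$\hat v_e=\frac1{|\mathcal K_e|+1}\sum_{t\in\mathcal K_e}w_{e,t}.$$
An entry is *admissible* if all its incoming labels are known. A query $x$ to an unexposed node $u$ is handled as follows.

1. Let $\mathcal U$ be the set of admissible undiscovered entries of $u$. If it is empty, go to step 5.
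2. For $\sigma\in\mathcal U$, let $\hat\Phi_\sigma$ be $\Phi_{u,\sigma}(x)$ with each unknown $w_{e,\sigma_e}$ replaced by $\hat v_e$. Set $\lambda_\sigma=Z\exp(\hat\Phi_\sigma/\beta)$, where $Z>0$ solves $\sum_{\sigma\in\mathcal U}(\lambda_\sigma-c_\sigma)_+=\Lambda$.
3. For $\sigma\in\mathcal U$, update $c_\sigma\leftarrow\max\{c_\sigma,(1+1/m)\lambda_\sigma\}$, and discover $\sigma$ if $\tau_{u,\sigma}\le c_\sigma$.
4. If step 3 discovered more than $8\Lambda$ entries, abort the run. Otherwise make their outgoing labels known.
5. Answer using the envelope of the maximum of $0$, the norm piece, the sign pieces of known labels, and the discovered entry pieces.

If the answers are inconsistent with every valid input, let the algorithm continue arbitrarily within its budget. By step 4, every closed edge has $|\mathcal K_e|\le K$.

Each decision about what to read depends only on what has already been read. Conditionally on the history, the following therefore hold.

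- **(G)** For a closed edge $e$ and an unknown label $t$, both $v_e-\hat v_e$ and $w_{e,t}-\hat v_e$ are centered Gaussians with covariance at most $2\mathrm I/d_0$. This is the usual Gaussian posterior.
- **(E)** For undiscovered entries of unexposed nodes, the variables $\tau_{u,\sigma}-c_\sigma$ are independent $\mathrm{Exp}(1)$.

Let $Q$ be the sum of all thresholds at $u$. Step 2 gives $\sum_{\mathcal U}\lambda_\sigma\le Q+\Lambda$, so step 3 replaces $Q$ by at most $(1+1/m)(Q+\Lambda)$. After $q\le m$ queries, $Q\le q\Lambda(1+1/m)^q\le3q\Lambda$. Consequently,
$$Q\le K\ \text{ at all times, and each query increases }Q\text{ by at most }4\Lambda.\tag{4}$$

Call a run *faithful* if the instance is regular, the run does not abort, and the following two conditions hold. First, whenever $\mathcal U\ne\emptyset$, some $\sigma\in\mathcal U$ has $\tau_{u,\sigma}\le\lambda_\sigma$. Second, at the moment each query or the output $x$ is produced,
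$$|\langle v_e-\hat v_e,x\rangle|,\ \ |\langle w_{e,t}-\hat v_e,x\rangle|\ \le\ \frac{\zeta\|x_e\|}6\qquad\text{for all closed }e\text{ and }t\notin\mathcal K_e.\tag{5}$$

**Lemma A.4.** *A run is faithful with probability at least $1-1/n$. In a faithful run, every answer equals the true oracle answer.*

*Proof.* Each individual condition fails with probability at most $4e^{-\Lambda}$:

- For regularity, use the exponential and chi-square tail bounds, with polarization for inner products.
- For (5), use (G) and the choice of $d_0$.
- By (E), the probability that no $\sigma\in\mathcal U$ has $\tau_{u,\sigma}\le\lambda_\sigma$ is $e^{-\Lambda}$.
- By (E) and (4), the number of discoveries in one query is a sum of independent Bernoulli variables with mean at most $4\Lambda$. Chernoff's bound controls the probability of an abort.

There are at most $N(M+1)^{2r}$ clocks, and at most $e^{3rH^2}$ conditions in total. Since $\Lambda=4rH^2$, a union bound proves the first claim.

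Now consider a query $x$ to an unexposed node $u$ in a faithful run. By Lemma A.1, it suffices to show that every piece omitted in step 5 is at most $p_u(x)-2\zeta$.

If $B_u(x)>5$, all sign and entry pieces are at most $4B_u(x)$, and the norm piece exceeds this by at least $4$. So assume $B_u(x)\le5$. On the edges of $u$ we then have $|\langle w_{e,t},x\rangle|\le10$, and the errors in (5) are at most $\zeta$.

For a closed edge $e$, with $\mathcal K_e$ taken before the query, and for either sign,
$$\max\Big\{\theta,\ \max_{t\in\mathcal K_e}\pm\langle w_{e,t},x\rangle\Big\}\ \ge\ \pm\langle\hat v_e,x\rangle+\gamma.\tag{6}$$
To see this, let $\nu=\pm\langle\hat v_e,x\rangle$. If $\nu\le\theta/2$, the term $\theta$ suffices. Otherwise $\mathcal K_e$ is nonempty, and the average of $\pm\langle w_{e,t},x\rangle$ over it is $(1+1/|\mathcal K_e|)\nu\ge\nu+\gamma$.

There are three kinds of omitted pieces.

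*Sign pieces of unknown labels.* By (5) and (6), each is at most $p_u(x)-\gamma+\zeta\le p_u(x)-2\zeta$.

*Inadmissible entries.* Given such a $\sigma$, replace each unknown incoming label by the known label or blank with the largest $\phi_e$. Call the result $\sigma'$. By (5) and (6),
$$\Phi_{u,\sigma'}(x)\ge\Phi_{u,\sigma}(x)+(\gamma-\zeta)/r\ge\Phi_{u,\sigma}(x)+4\beta\Lambda .$$
If $\sigma'$ is an entry, then $\Phi_{u,\sigma'}(x)\le p_u(x)+\beta\Lambda$. Otherwise $\sigma'$ has fewer than $b$ incoming labels, so its incoming term is at most $10b/r+\theta=11\theta$. The sign pieces bound its outgoing term, including the minus sign, by $\theta+p_u(x)$. Hence $\Phi_{u,\sigma'}(x)\le p_u(x)$. In both cases, the piece of $\sigma$ is at most $p_u(x)-2\beta\Lambda\le p_u(x)-2\zeta$.

*Admissible entries that remain undiscovered.* For every $\sigma\in\mathcal U$, (5) gives $|\Phi_{u,\sigma}(x)-\hat\Phi_\sigma|\le\zeta$. Some $\sigma\in\mathcal U$ has $\tau_{u,\sigma}\le\lambda_\sigma$, so $p_u(x)\ge-\beta\log Z-\zeta$. An entry that remains undiscovered has $\tau_{u,\sigma}>(1+1/m)\lambda_\sigma$. Its piece is therefore at most
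$$-\beta\log Z-\frac\beta{2m}+\zeta\ \le\ p_u(x)-2\zeta.\qquad∎$$

### A.3 How One Source Affects the Top Labels

Consider a run that does not abort. On an edge $e$ that stays closed, each known label $t$ became known through the discovery of an entry with $\sigma_e=t$. Call this entry the *creator* of $t$, breaking ties in a fixed order.

Let $\pi=(e_1,\dots,e_H)$ be a directed path from a source to a top edge. A label $t_H\in\mathcal K_{e_H}$ *descends along $\pi$* if no node of $\pi$ is ever exposed and there are labels $t_s\in\mathcal K_{e_s}$ such that, for each $s\ge2$, the creator of $t_s$ assigns $t_{s-1}$ to $e_{s-1}$. Let $\mathcal Z_\pi$ be the set of such labels, with $\mathcal Z_\pi=\emptyset$ in an aborted run. A label *descends from* a source $j$ if it descends along some path starting at $j$.

Define *good* nodes layer by layer. A node is good if it is never exposed and fewer than $b/2$ of its incoming edges come from nodes that are not good.

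**Lemma A.5.** *In a run that does not abort, each layer has at most $2\rho W$ nodes that are not good. Every known label on a top edge of a good node descends from at least $\theta W/4$ sources.*

*Proof.* The first claim holds for the sources. Suppose it holds for one layer. Since $2\rho\le\theta/4$, Lemma A.2 shows that at most $\rho W$ nodes of the next layer receive $b/2$ or more edges from nodes that are not good. At most $\rho W$ others are exposed, which completes the induction.

For the second claim, trace creators backward from the label, through good nodes only. Let $U_s$ be the set of nodes reached in layer $s$, so $|U_H|=1$. Each creator above the first layer has at least $b$ known incoming labels. At least $b/2$ of them lie on edges from good nodes. Those edges stay closed, so these labels have creators too.

Thus every node of $U_s$ has at least $b/2$ edges from $U_{s-1}$. Lemma A.2 gives $|U_{s-1}|\ge\min\{2|U_s|,\theta W/4\}$. Since $2^{H-1}\ge W$, we obtain $|U_1|\ge\theta W/4$. ∎

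Fix a source $j$. Form a second instance by redrawing the clocks of $j$ independently. Run the simulator on it with the same seed and the same sampled nodes, and mark its quantities with primes.

**Lemma A.6.** *With probability at least $1-1/n$, the following holds for every top edge $e$ that stays closed in the primed run: no label on $e$ that descends from $j$ in the unprimed run belongs to $\mathcal K'_e$.*

*Proof.* **Step 1: accidental agreements are rare.** Execute the primed run first, and suppose it does not abort. Say that a *collision* occurs if the unprimed run discovers an entry $\sigma$ at a node $u$ such that, for some $e\in O(u)$:

- $e$ is currently closed in the unprimed run and stays closed in the primed run;
- $\sigma_e\in\mathcal K_e'\setminus\mathcal K_e$ just before the query;
- either $u=j$, or $\sigma$ was not discovered in the primed run.

Condition on the whole primed run and on the unprimed history before a query. The first condition implies that $u$ is exposed in neither run. By the third, all that is known about the clock of $\sigma$ is that it exceeds some threshold, which is at least $c_\sigma$. By memorylessness, this query discovers $\sigma$ with probability at most $(1+1/m)\lambda_\sigma$.

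By (4), these quantities sum to at most $K$ over $\mathcal U$. Both $\mathcal U$ and $\lambda_\sigma$ are invariant under permutations of the unknown labels of $e$. The entries with a given unknown label on $e$ therefore account for at most $K/(M-K)$ of the sum. Summing over the labels of $\mathcal K_e'$, the outgoing edges and the queries gives
$$\mathbb P(\text{collision})\le\epsilon_0\triangleq\frac{TrK^2}{M-K}.$$

**Step 2: the runs rarely share a label along the same path.** Let $\pi$ start at $j$, and suppose $t_H\in\mathcal Z_\pi\cap\mathcal Z'_\pi$. All edges of $\pi$ then stay closed in both runs. Let $t_1,\dots,t_H$ be the labels witnessing $t_H\in\mathcal Z_\pi$, and suppose there is no collision.

We have $t_H\in\mathcal K'_{e_H}$. If $s\ge2$ and $t_s\in\mathcal K'_{e_s}$, the unprimed creator of $t_s$ must also have been discovered in the primed run. It was admissible there, so $t_{s-1}\in\mathcal K'_{e_{s-1}}$. By induction, $t_1\in\mathcal K'_{e_1}$. But then the creation of $t_1$ at $j$ is a collision. Hence $\mathbb E|\mathcal Z_\pi\cap\mathcal Z_\pi'|\le K\epsilon_0$.

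**Step 3: removing the restriction on the primed run.** The primed run might expose nodes of $\pi$, so Step 2 does not yet suffice. Let $\mathcal L'=\mathcal K'_{e_H}$ if $e_H$ stays closed in the primed run, and let $\mathcal L'=\emptyset$ otherwise.

Conditionally on everything except the clocks of $j$, the two runs are i.i.d. Let $P_t$ and $P'_t$ be the conditional probabilities of $t\in\mathcal Z_\pi$ and $t\in\mathcal L'$. Then $\mathbb E\sum_tP_t^2=\mathbb E|\mathcal Z_\pi\cap\mathcal Z'_\pi|\le K\epsilon_0$, and $\sum_t(P_t')^2\le\sum_tP'_t\le K$. By Cauchy–Schwarz,
$$\mathbb E|\mathcal Z_\pi\cap\mathcal L'|=\mathbb E\sum_tP_tP'_t\le K\sqrt{\epsilon_0}.$$
There are $r^H$ paths from $j$. Since $T\le n^2$, a union bound gives failure probability at most $r^HK\sqrt{\epsilon_0}=2^{O(H\log H)-H^2/2}\le1/n$. ∎

### A.4 Proof of Theorem 1

**Validity.** On a regular instance, each loss (2) is $\mu$-strongly convex, and its gradient has norm at most $L/2+\mu D\le L$ on $\mathcal X$. Its smoothness is at most
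$$\frac{LkR}{16D}+\mu\le\frac{Lk\sqrt n}D=\tilde O\Big(\frac{LT^2}{Dn^{3/2}}\Big).$$
The construction uses $rNd_0=\tilde O(T^4/n^3)$ coordinates. For large enough $C$, these two quantities are at most $\ell$ and $d$.

**Accuracy.** By Lemma A.3, $\min_{\mathcal X}F\le\mu D^2/2$ on a regular instance. The risk guarantee then gives $\mathbb E[F(\mathcal A(S))]\le2aLD/\sqrt n$. By (1) and (2), the rescaled output $x$ satisfies
$$\mathbb E\sum_uh_u(x)\le\frac{32aRN}{\sqrt n}\le\frac W{16}.$$
Let $\mathcal E$ be the event that the simulated run is faithful and its output has $\sum_uh_u(x)\le W/4$. Markov's inequality and Lemma A.4 give $\mathbb P(\mathcal E)\ge3/4-1/n\ge1/2$.

**The output contains noise.** On $\mathcal E$, call a top edge *useful* if it leaves a good node and satisfies both conclusions of Lemma A.3. By Lemma A.5, there are at least $rW/80-2\rho rW\ge rW/128$ useful edges.

A useful edge is closed and has an unknown label, so (5) gives $\langle\hat v_e,x\rangle\ge1/4-\zeta$. Using (5) again,
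$$\sum_{t\in\mathcal K_e}\langle g_{e,t},x\rangle=(|\mathcal K_e|+1)\langle\hat v_e,x\rangle-|\mathcal K_e|\langle v_e,x\rangle\ge\frac14-(K+1)\zeta\ge\frac18.\tag{7}$$
For a useful edge $e$, let $A_{e,j}\subset\mathcal K_e$ be the labels that descend from source $j$, and put
$$q_{e,j}=\frac{\sum_{t\in A_{e,j}}|\langle g_{e,t},x\rangle|}{\sum_{t\in\mathcal K_e}|\langle g_{e,t},x\rangle|}\in[0,1].$$
Set $q_{e,j}=0$ for all other top edges, and also outside $\mathcal E$. Choose $j$ uniformly among the sources, independently of everything else. By Lemma A.5, the average of $q_{e,j}$ over $j$ is at least $\theta/4$ for each useful edge. Therefore
$$\mathbb E\sum_{e\text{ top}}q_{e,j}\ge\frac12\cdot\frac{rW}{128}\cdot\frac\theta4=4\rho rW.\tag{8}$$

**The noise changes.** Let $x'$ be the output of the primed run. Let $\mathcal G$ be the event that both runs are faithful and the conclusion of Lemma A.6 holds. Then $\mathbb P(\mathcal G^c)\le3/n\le\rho$. We claim that, on $\mathcal G$, every top edge that stays closed in the primed run satisfies
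$$\|x_e-x'_e\|\ge\frac{q_{e,j}-\rho}{8\sqrt{2K}}.\tag{9}$$
This is trivial unless $e$ is useful, in which case $\|x_e\|\le5$. It is then also trivial if $\|x'_e\|>6$. Otherwise, every $t\in A_{e,j}$ is unknown in the primed run, so (5) gives $|\langle g_{e,t},x'\rangle|\le2\zeta$. By (7) and (1),
$$\sum_{t\in A_{e,j}}|\langle g_{e,t},x-x'\rangle|\ge\frac{q_{e,j}}8-2K\zeta\ge\frac{q_{e,j}-\rho}8 .$$
Now (3) proves (9).

Sum (9) over the top edges and take expectations. From the total $4\rho rW$ in (8), we lose at most $\rho rW$ for each of three reasons: the event $\mathcal G^c$, the edges that do not stay closed in the primed run, and the term $-\rho$ in (9). Since $\|x-x'\|\ge(rW)^{-1/2}\sum_{e\text{ top}}\|x_e-x'_e\|$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|x-x'\|\big]\ge\frac{\rho\sqrt{rW}}{8\sqrt{2K}}.$$

**Sensitivity.** On $\mathcal G$, both outputs are true outputs of $\mathcal A$ on valid datasets. These datasets differ only in the samples equal to node $j$, whose expected number is $n/N$. Fix two regular instances and the sampled nodes, and replace those samples one at a time. The triangle inequality and averaging give
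$$\frac DR\,\mathbb E\big[\mathbf 1_{\mathcal G}\|x-x'\|\big]\le\frac nN\,\Delta_{\mathcal A}.$$
With $R=2\sqrt{rHW}$, we conclude that
$$\Delta_{\mathcal A}\ge\frac Nn\cdot\frac{\rho D}{16\sqrt{2KH}}=\tilde\Omega\Big(D\sqrt{\frac nT}\Big).\qquad∎$$

## B Stable Stochastic Minimax Optimization

*Proof of Theorem 3.* Each $G_i$ is $\mu$-strongly monotone and bounded by $L$, so the domain has diameter at most $2L/\mu$. We first analyze exact steps.

**Duality gap.** Fix a feasible point $w=(w_x,w_y)$. For $z=(x,y)$, let
$$\Gamma_i(z)=f(x,w_y;\xi_i)-f(w_x,y;\xi_i),\qquad V_i(z)=\Gamma_i(z)+\frac\mu2\|z-w\|^2.$$
Then $\langle G_i(z),z-w\rangle\ge V_i(z)$, and $V_i$ is $4L$-Lipschitz on the domain. Explicit and implicit steps satisfy, respectively,
$$\|z^+-w\|^2\le\|z-w\|^2-2\alpha_iV_i(z)+\alpha_i^2L^2,\qquad\|z^+-w\|^2\le\|z-w\|^2-2\alpha_iV_i(z^+).$$
All points visited while processing sample $i$ lie within $\eta_iL$ of $z_i$. In both cases, therefore,
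$$\|z_{i+1}-w\|^2\le(1-\eta_i\mu)\|z_i-w\|^2-2\eta_i\Gamma_i(z_i)+9\eta_i^2L^2.$$
Multiplying by $i/(2\eta_i)$ gives
$$i\,\Gamma_i(z_i)\le\frac\mu4\Big[i(i-1)\|z_i-w\|^2-i(i+1)\|z_{i+1}-w\|^2\Big]+\frac{9L^2}\mu .$$
Sum over $i$ and take expectations. Since $z_i$ is independent of $\xi_i$, Jensen's inequality yields $\mathbb E[F(\bar x,w_y)-F(w_x,\bar y)]\le18L^2/(\mu n)$.

**Sensitivity.** Let two datasets differ at index $j$, and put $\delta_i=\|z_i-z'_i\|$. Then $\delta_i=0$ for $i\le j$, and $(j+1)\delta_{j+1}\le2(j+1)\eta_jL=4L/\mu$.

For $i>j$, an implicit step contracts distances by $1/(1+\alpha_i\mu)$. An explicit step maps a squared distance $\delta^2$ to at most $e^{-2\alpha_i\mu}\delta^2+4\alpha_i^2L^2$. Both $(1+\alpha_i\mu)^{-m_i}$ and $e^{-\eta_i\mu}$ are at most $1/(1+\eta_i\mu)\le i/(i+1)$. Hence
$$\big((i+1)\delta_{i+1}\big)^2\le(i\delta_i)^2+\frac{16L^2}{\mu^2m_i},$$
where the last term is absent for implicit steps.

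For explicit steps this gives $i\delta_i\le(4L/\mu)\sqrt{1+n^2/T}$, and averaging proves (i). For implicit steps it gives sensitivity at most $8L/(\mu n)$.

**Computing implicit steps.** Since $\alpha_i\ell\le1/2$, the map $z'\mapsto\Pi(z-\alpha_iG_i(z'))$ is a $1/2$-contraction. Starting from $z$, $J$ iterations reach its fixed point within $2^{-J}\alpha_iL$.

Exact implicit steps are nonexpansive, so the accumulated error is at most $2^{-J}L\sum_i\eta_i$. This is at most $L/(\mu n)$ for some $J=O(\log n)$. It adds at most $2L/(\mu n)$ to the sensitivity and $2L^2/(\mu n)$ to the gap. The number of queries is $J\sum_im_i=O((n+\kappa\log n)\log n)$, which proves (ii). ∎
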